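# THE EXACT BREAKDOWN POINT OF THE SIMPLICIAL MEDIAN

Claude

*Autonomous unpublished manuscript*

> We determine the breakdown points of the simplicial median and of the simplicial depth contours at every model on $R^p$, $p\ge2$, that gives no mass to hyperplanes. At elliptic models, the breakdown point of the median is asymptotic to $2^{-p}/(p+1)$. This fragility is caused by ties: if the contamination also gives no mass to hyperplanes, the breakdown point at elliptic models is of order $1/p$. In the plane we solve this second problem exactly, without symmetry, and the answer lies between 0.259 and 0.307. Finally, we replace the simplex by the convex hull of $m$ observations. At elliptic models there is a phase transition at $m=2p$, beyond which the breakdown point has an explicit dimension-free limit that tends to $1/3$ as $m/p\to\infty$.

*Key words and phrases.* Breakdown point, contour, data depth, maximum bias, simplicial median, U-statistic.

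**1. Introduction.** He and Wang (1997) ask two things of a data depth: its contours should follow those of an elliptic model, and they should resist outliers. Their convergence theorem addresses the first demand. On the second, they recall that the halfspace median cannot withstand more than one third of contamination [Donoho and Gasko (1992)]. For the deepest point of the simplicial depth of Liu (1990), they leave the breakdown point open, and expect it to be positive and to depend on the dimension.

The closest earlier work is Chen (1995), who proved positivity, through a lower bound governed by the maximal depth, and gave the upper bound $1/(p+2)$. Nagy (2023) refined the robustness results with theorems from discrete geometry. The lower and upper bounds are exponentially far apart, and to our knowledge the exact value has not been found for any $p\ge2$.

We give the exact value at every model that puts no mass on hyperplanes, for the median and for all contours. The starting point is that a point mass is the least favorable contamination. This is familiar for the halfspace median [see Chen and Tyler (2002)], and here it follows from a short coupling argument.

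A point mass, however, exploits simplices with repeated vertices. Since simplicial depth is usually applied to continuous data, one also wants to know what outliers can do when they have no ties. This problem is harder, because the arrangement of the outliers now matters. We solve it exactly in the plane. In higher dimensions we obtain less: at angularly symmetric models we find the answer up to absolute constants, for every degree of degeneracy of the outliers.

Section 2 states the main results. Section 3 evaluates them and shows how to repair the fragility of the median within the U-statistic depths of He and Wang. Proofs are collected in the Appendix.

**2. Preliminaries and main results.** Let $p\ge2$ and $m\ge p+1$. For independent $X_i$ with distribution $F$ on $R^p$, put

$$D(x;F)=P\{x\in\operatorname{conv}(X_1,\dots,X_m)\}.\tag{2.1}$$

Simplicial depth is the case $m=p+1$; larger $m$ was considered by Cascos (2007). The depth is upper semicontinuous and vanishes at infinity. Let $M(F)$ be its set of maximizers, the *medians*. For $0<\alpha<1$, the central region

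$$S_\alpha(F)=\big\{y:\ F\{x:D(x;F)>D(y;F)\}<\alpha\big\}$$

is the population form of the region enclosed by He and Wang's $\alpha$th contour.

Call a distribution *diffuse* if it gives no mass to any hyperplane. We use two conditions on the model $F_0$.

(F1) $F_0$ is diffuse.

(F2) $F_0$ is angularly symmetric: $X/|X|$ and $-X/|X|$ have the same distribution.

Every elliptic density centered at the origin satisfies both. Write

$$D_0=D(\cdot\,;F_0),\qquad q=1-\varepsilon,\qquad \lambda=\varepsilon/q,\qquad F_G=qF_0+\varepsilon G,$$

and write $F_y$ for $F_G$ when $G$ is the point mass at $y$. Observations from $G$ are called outliers.

For $0\le k\le p$, let $\mathcal G_k$ consist of the distributions that give no mass to affine subspaces of dimension less than $k$. Thus $\mathcal G_0$, $\mathcal G_1$ and $\mathcal G_p$ contain all, the atomless and the diffuse distributions, respectively. Define

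$$\varepsilon_k^*=\inf\Big\{\varepsilon:\ \bigcup_{G\in\mathcal G_k}M(F_G)\text{ is unbounded}\Big\}.$$

The usual breakdown point is $\varepsilon^*=\varepsilon_0^*$. Define $\varepsilon^*(\alpha)$ in the same way, with $S_\alpha$ in place of $M$ and $G$ unrestricted.

The first lemma is due to Wendel (1962) and Wagner and Welzl (2001). Put $w(n,d)=P\{\operatorname{Bin}(n-1,\frac12)\ge d\}$, so that $w(d+1,d)=2^{-d}$.

LEMMA 1. *The interior of the convex hull of $n$ independent, identically distributed points in $R^d$ contains a given point $x$ with probability at most $w(n,d)$. For a diffuse law, $x$ is almost surely not on the boundary of the hull. For a diffuse law that is angularly symmetric about $x$, the probability equals $w(n,d)$, even if one of the points is replaced by a fixed point other than $x$.*

For a unit vector $u$ and independent $X_i\sim F_0$, let

$$C_n(x,u)=P\{x\in\operatorname{conv}(X_1,\dots,X_n)+[0,\infty)u\},\qquad C_0=0,$$

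$$N_\varepsilon(x,u)=q^mD_0(x)+\sum_{j=1}^m\binom mj\varepsilon^jq^{m-j}C_{m-j}(x,u).$$

This is the depth of $x$ when the outliers lie at infinity in direction $u$. We say that $G_n$ *escapes in direction $u$* if $Y_n\sim G_n$ satisfies $|Y_n|\to\infty$ and $Y_n/|Y_n|\to u$ in probability.

LEMMA 2. *Assume* (F1), *and let $G_n$ escape in direction $u$.*

(a) *If $x_n\to x$, then $D(x_n;F_{G_n})\to N_\varepsilon(x,u)$.*

(b) *If some points $y_n$ satisfy $\liminf D(y_n;F_{G_n})>N_\varepsilon(x,u)$ for every $x$, then all medians of $F_{G_n}$ tend to infinity.*

(c) *For $n\ge1$, $C_n\le w(n,p-1)$. If $m=p+1$, then $C_p\le2^{1-p}$ and*

$$N_\varepsilon(x,u)=q^{p+1}D_0(x)+(p+1)\varepsilon q^pC_p(x,u)\le2^{-p}.$$

The next lemma concerns a diffuse $F$ in the plane and a point $x$. Rotate a line about $x$ through half a turn. Let $\xi\in[0,1]$ be the mass swept so far, and let $s(\xi)$ be the difference between the masses on the two sides of the line. Then $s$ is 2-Lipschitz and $s(1)=-s(0)$. Part (a) is a form of a known identity; see Rousseeuw and Ruts (1996) and Mendroš and Nagy (2025).

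LEMMA 3. *Let $p=2$ and $m=3$, and let $F$ be diffuse.*

(a) *We have $1-4D(x;F)=3\int_0^1s(\xi)^2\,d\xi$.*

(b) *If a wedge with apex $x$ and angle less than $\pi$ has mass $\rho\ge\frac12$, and the opposite wedge has mass $\rho'$, then*

$$1-4D(x;F)\ge2(\rho-\rho')^3-(2\rho-1)^3.$$

The last lemma adapts the stretching construction of Bukh, Matoušek and Nivasch (2010). Put $b_p=p!/(p+1)^p$.

LEMMA 4. *Let $m=p+1$ and $\delta>0$. There are a compactly supported, absolutely continuous $F_0$ and a direction $u$ such that $N_\varepsilon(x,u)\le b_p+\delta$ for all $x$ and all $\varepsilon\in[0,1)$.*

Our first theorem identifies every position that a median or a contour can reach under contamination. In particular, it determines the maximum bias.

THEOREM 1. *For arbitrary $F_0$, $G$, $x$ and $y$,*

$$D(y;F_G)-D(x;F_G)\le D(y;F_y)-D(x;F_y).\tag{2.2}$$

*Consequently,*

$$\bigcup_GM(F_G)=\{y:y\in M(F_y)\},\qquad\bigcup_GS_\alpha(F_G)=\{y:y\in S_\alpha(F_y)\}.$$

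A remote point mass has depth close to $1-q^m$. Let $\tau(x,u)$ be the value of $\varepsilon$ at which $N_\varepsilon(x,u)=1-q^m$. In terms of $\lambda$, this equation reads

$$\sum_{j=1}^m\binom mj\lambda^j\{1-C_{m-j}(x,u)\}=D_0(x).\tag{2.3}$$

The left side increases strictly from $0$ to $\infty$. Hence $\tau$ is well defined, and $N_\varepsilon(x,u)-(1-q^m)$ has the sign of $\tau(x,u)-\varepsilon$.

THEOREM 2. *Under* (F1),

$$\varepsilon^*=\inf_u\sup_x\tau(x,u),$$

$$\varepsilon^*(\alpha)=\inf\Big\{\varepsilon:\ \inf_u\,(1-\varepsilon)F_0\{x:\tau(x,u)>\varepsilon\}<\alpha\Big\}.$$

We turn to contamination without ties. For $p=2$ and $m=3$, let $\tilde\tau(x,u)$ be the value of $\varepsilon$ at which $N_\varepsilon(x,u)=\frac14\{1-(1-2\varepsilon)^3\}$, that is,

$$3\lambda\{\tfrac12-C_2(x,u)\}+\tfrac12\lambda^3=D_0(x).\tag{2.4}$$

By Lemma 2(c), the root is unique and $\tilde\tau<\frac12$.

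THEOREM 3. *Let $p=2$ and $m=3$, and assume* (F1). *Then $\varepsilon_2^*=\inf_u\sup_x\tilde\tau(x,u)$. Moreover,*

$$\frac{1-9^{-1/3}}2\le\varepsilon_2^*\le\frac1{2+2^{1/3}},\tag{2.5}$$

*and neither bound can be improved.*

In general dimension, put

$$\theta_k=\Big\{2^{p-k}\binom{p+1}{k+1}\Big\}^{-1/(k+1)}.$$

THEOREM 4. *Let $m=p+1$, and assume* (F1) *and* (F2). *Then*

$$\frac{\sqrt2-1}{p+1}\le\varepsilon_p^*\le\frac2{p+1},$$

*and for $0\le k\le p$,*

$$\frac14\le\frac{\varepsilon_k^*}{\min\{\theta_k,1/(p+1)\}}\le8.$$

*If $p\to\infty$ and $p\theta_k\to0$, then $\varepsilon_k^*/\theta_k\to1$, uniformly in $F_0$.*

REMARK 1. Up to absolute constants, $(p+1)\theta_k$ equals $(k+1)2^{-(p+1)/(k+1)}$. Forbidding atoms therefore raises the breakdown point only to about $2^{1-p/2}/p$. The order $1/p$ is reached when $k$ is about $p/\log_2p$.

REMARK 2. Our upper bounds for medians use Lemma 2(b), under which all medians escape. The way a median is selected from $M(F)$ is therefore immaterial.

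**3. Applications and examples.**

EXAMPLE 3.1 (The simplicial median). Let $m=p+1$ and $D^*=\max_xD_0(x)$. Let $c_p=\inf_F\max_xD(x;F)$ be the constant of the first selection lemma, and put $\psi(c)=1-(1-c)^{1/(p+1)}$.

THEOREM 5. *Under* (F1),

$$\frac{D^*}{1+D^*}\le(p+1)\varepsilon^*\le\frac{D^*}{1-2^{1-p}},\qquad\psi(c_p)\le\varepsilon^*\le\psi(2^{-p}).$$

*The infimum of $\varepsilon^*$ over diffuse models lies between $\psi(c_p)$ and $\psi(b_p)$.*

The lower bounds are of the kind found in Chen (1995) and Nagy (2023). What is new is that they are matched: uniformly over diffuse models, $\varepsilon^*=\{1+O(2^{-p})\}D^*/(p+1)$. Under (F2) we have $D^*=2^{-p}$, so that

$$\varepsilon^*=\frac{1+O(2^{-p})}{(p+1)2^p}.$$

We have $c_2=b_2=2/9$ [Boros and Füredi (1984); the bound passes from point sets to distributions by weak approximation]. Hence every diffuse bivariate model has $0.080<\varepsilon^*<0.092$, and the infimum is exactly $1-(7/9)^{1/3}$. Without ties, (2.5) gives the much larger range $0.259<\varepsilon_2^*<0.307$.

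For general $p$, Gromov (2010) bounded $c_p$ from below, and Bukh, Matoušek and Nivasch (2010) conjectured that $c_p=b_p$. The preprint arXiv:2612.22686 credits Norin (2026) with the sharp constant. We do not use that result. Whenever $c_p=b_p$, the worst-case breakdown point is exactly $\psi(b_p)$.

E XAMPLE 3.2 (Contours at the normal model). Let $m=p+1$ and let $F_0$ be standard normal. By (A.7) below, $\tau(x,u)\le2D_0(x)/(p+1)$. A random simplex has mean squared volume $(p+1)!/p!^2$, so

$$ED_0(X)\le(2\pi)^{-p/2}\sqrt{(p+1)!}\,/\,p!.$$

Theorem 2 and Markov's inequality now give

$$\varepsilon^*(\alpha)\le\frac{2}{\alpha(2\pi)^{p/2}\sqrt{(p+1)!}}.$$

In dimension 10, a contamination of $10^{-7}$ can make the region that holds the central half of the distribution arbitrarily large in diameter.

EXAMPLE 3.3 (Larger convex hulls). The depth (2.1) is the mean of a U-statistic of order $m$. Taking $m$ to be a fixed multiple of $p$, greater than $2p$, removes the decay with the dimension. Let $I(t)=\log2+t\log t+(1-t)\log(1-t)$, and let $\Phi$ be the standard normal distribution function.

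THEOREM 6. *Let $m\to\infty$ and $p/m\to t\in[0,1]$. The following hold uniformly over models satisfying* (F1) *and* (F2).

(a) *If $t>\frac12$, then $m^{-1}\log\varepsilon^*\to-I(t)$.*

(b) *If $(m-2p)/\sqrt m\to z\in R$, then $m\varepsilon^*\to-\log\Phi(-z)$.*

(c) *If $t<\frac12$, then*

$$\varepsilon^*\to\tanh\frac{I(t)}{2(1-t)}.$$

The limit in (c) is about $0.04$ for $m=3p$ and $0.20$ for $m=10p$. At $t=0$ it is $1/3$, the value for the halfspace median.

## APPENDIX

**Proofs.**

PROOF OF LEMMA 1. Wagner and Welzl (2001) prove the inequality for absolutely continuous laws. The event is open, so adding vanishing normal noise extends the inequality to all laws.

If $x$ is on the boundary of the hull, Carathéodory's theorem in a supporting hyperplane gives a linear dependence among at most $d$ of the vectors from $x$ to the points. For a diffuse law this has probability zero, even if one vector is fixed and nonzero.

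Finally, Wendel (1962) shows that a proportion $w(n,d)$ of the sign changes of $n$ vectors in general position have the origin in their hull. Reversing all signs has no effect on this event, so one sign may be held fixed. □

PROOF OF LEMMA 2. Condition on which observations are outliers. The hull contains $x_n$ if and only if the origin is in the hull of the vectors $X_i-x_n$ and the normalized vectors from $x_n$ to the outliers. These converge in probability to $X_i-x$ and $u$. As in Lemma 1, the origin is almost surely not on the boundary of the limiting hull, so the indicators converge. This proves (a).

Part (b) follows by applying (a) to a convergent subsequence of medians.

For (c), project along $u$ and use Lemma 1. In particular, $C_n=0$ for $n<p$. Applying (a) with diffuse $G_n$, and Lemma 1 again, gives $N_\varepsilon\le2^{-p}$. □

PROOF OF LEMMA 3. A triangle misses $x$ when its vertices lie in a halfplane bounded by a line through $x$. Condition on the first vertex in counterclockwise order, then on the last, and average the two expressions. This gives

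$$1-D(x;F)=\frac32\int_0^1\Big\{\Big(\frac{1+s}2\Big)^2+\Big(\frac{1-s}2\Big)^2\Big\}\,d\xi,$$

which is (a).

For (b), sweep the two wedges first, so that they correspond to $[0,\xi_1]$ with $\xi_1=\rho+\rho'$. Choose the sign of $s$ so that $a_1=s(0)$ and $a_2=-s(\xi_1)$ satisfy $a_1+a_2=2(\rho-\rho')$. Since $|s'|\le2$,

$$3\int_0^{\xi_1}s^2\,d\xi\ge\tfrac12(a_1^3+a_2^3).$$

On $[\xi_1,1]$, the function $-s$ runs from $a_2$ to $a_1$. It lies above the V-shaped function with slopes $-2$ and $2$ that joins these values, whose minimum is $2\rho-1\ge0$. Hence

$$3\int_{\xi_1}^1s^2\,d\xi\ge\tfrac12(a_1^3+a_2^3)-(2\rho-1)^3.$$

Add the two bounds and use $a_1^3+a_2^3\ge(a_1+a_2)^3/4$. □

PROOF OF LEMMA 4. We use induction, noting that $N_0=D_0$ and that a diffuse law on the line has maximal depth $b_1=\frac12$. Let $X'$ have a compactly supported density on $R^{p-1}$, with maximal depth at most $b_{p-1}+\delta$. Let $F_0$ be the law of $(X',e^{LT})$, where $T$ is independent of $X'$ and uniform on $[0,1]$. Let $u$ be the last coordinate vector.

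Only points $x=(x',e^{Lt})$ can have positive depth. Call a vertex *low* if it comes from $F_0$ and has $T<t$. Call it *high* if it is an outlier or has $T>t+L^{-1/2}$. Outside an event of probability at most $(p+1)L^{-1/2}$, every vertex is low or high.

Suppose that this is so and that $x$ is covered. Then some vertex is high. Each high vertex from $F_0$ has barycentric weight at most $e^{-\sqrt L}$, and the outliers act only along $u$. Therefore $x'$ is within $\eta_L$ of the hull of the projections of the low vertices, where $\eta_L\to0$ uniformly in $x$. Put

$$\kappa_j=\sup_{x'}P\{\operatorname{dist}(x',\operatorname{conv}(X_1',\dots,X_j'))\le\eta_L\}.$$

The probability of exactly $p$ low vertices is at most $\{p/(p+1)\}^p$. By independence,

$$N_\varepsilon(x,u)\le(p+1)L^{-1/2}+\Big(\frac p{p+1}\Big)^p\kappa_p+\kappa_{p-1}.$$

Compactness and Fatou's lemma give $\limsup\kappa_p\le b_{p-1}+\delta$ and $\kappa_{p-1}\to0$ as $L\to\infty$. Since $b_p=\{p/(p+1)\}^pb_{p-1}$, a large $L$ completes the induction. □

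PROOF OF THEOREM 1. Let $A$ be the hull of a sample from $F_G$, and let $A'$ be the hull after each outlier is moved to $y$. We claim that

$$1_A(y)-1_A(x)\le1_{A'}(y)-1_{A'}(x).$$

If there is no outlier, then $A=A'$. Otherwise $y\in A'$, so the right side is nonnegative, and only the case $y\in A$ needs attention. In that case $A'\subset A$ by convexity, which proves the claim. Taking expectations gives (2.2).

By (2.2), every point deeper than $y$ under $F_y$ is also deeper than $y$ under $F_G$. This proves the assertion on medians. The set of such points does not contain $y$, so its $F_y$-measure is at most its $F_G$-measure. This proves the assertion on $S_\alpha$. □

PROOF OF THEOREM 2. By Theorem 1, it suffices to consider $F_{y_n}$ with $|y_n|\to\infty$ and $y_n/|y_n|\to u$. We have

$$D(y_n;F_{y_n})=1-q^m+q^mD_0(y_n)\to1-q^m.$$

By Lemma 2(a), a fixed $x$ is eventually deeper than $y_n$ if $\tau(x,u)>\varepsilon$, and eventually less deep if $\tau(x,u)<\varepsilon$.

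If $\varepsilon<\inf_u\sup_x\tau(x,u)$, then $y_n$ is eventually not a median, so there is no breakdown. If $\varepsilon>\sup_x\tau(x,u)$ for some $u$, Lemma 2(b) with $y_n=nu$ gives breakdown.

For contours, put $h(\varepsilon)=\inf_uqF_0\{\tau(\cdot,u)>\varepsilon\}$ and $\bar\varepsilon=\inf\{\varepsilon:h(\varepsilon)<\alpha\}$. The function $h$ is nonincreasing, and strictly decreasing where it is positive. By Fatou's lemma, all limit points of the $F_{y_n}$-measure of the points deeper than $y_n$ lie between

$$qF_0\{\tau(\cdot,u)>\varepsilon\}\quad\text{and}\quad qF_0\{\tau(\cdot,u)\ge\varepsilon\}.$$

If $\varepsilon<\bar\varepsilon$, the first number exceeds $\alpha$ for every $u$, so eventually $y_n\notin S_\alpha(F_{y_n})$. If $\varepsilon>\bar\varepsilon$, comparison with a level in $(\bar\varepsilon,\varepsilon)$ shows that the second number is less than $\alpha$ for some $u$. Then $nu\in S_\alpha(F_{nu})$ for large $n$. □

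PROOF OF THEOREM 3. Let $\varepsilon<\frac12$ and $r=1-2\varepsilon$.

*Step 1: a contamination that causes breakdown.* Suppose $\varepsilon>\sup_x\tilde\tau(x,u)$, and put $y_n=nu$. Let $\nu_n$ be the law of the direction of $X-y_n$, where $X\sim F_0$. The half circle centered at $-u$ has $\nu_n$-measure tending to one. Choose an arc $J_n$ in it with $q\nu_n(J_n)=\varepsilon$ that leaves equal masses of this half circle on its two sides.

Let $G_n$ be the law of $y_n-R\omega$, where $\omega$ has law $\nu_n$ conditioned on $J_n$, and $R$ is independent and uniform on $(0,1)$. Then $G_n$ is diffuse and escapes in direction $u$.

As seen from $y_n$, the outliers exactly mirror the model mass in $J_n$. Up to $o(1)$, the function $s$ therefore falls from $r$ to $0$ with slope $-2$, stays at $0$ while mass $2\varepsilon$ is swept, and then falls to $-r$ with slope $-2$. Lemma 3(a) gives $D(y_n;F_{G_n})\to(1-r^3)/4$, and Lemma 2(b) gives breakdown.

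*Step 2: the depth at a fixed point.* Fix $x$ and $u$, and measure angles at $x$ from $u$, in either orientation. On $(0,\pi)$, let $\mu(d\phi)$ and $\mu'(d\phi)$ be the $qF_0$-masses in the directions $\pi+\phi$ and $\phi$, respectively. Define

$$g(\phi)=\varepsilon+qF_0\{\text{directions in }(\phi-\pi,\phi)\}-qF_0\{\text{directions in }(\phi,\phi+\pi)\}.$$

Put $a=g(0)$ and $a'=g(\pi)$. Then

$$dg=2(d\mu'-d\mu),\qquad a+a'=2\varepsilon,\qquad\mu(0,\pi)=(r+a)/2.$$

Spread remote outliers over a shrinking arc of directions that begins at $u$, and apply Lemmas 2(a) and 3(a). On that arc, $s$ runs from $-a'$ to $a$ and contributes $(a^3+a'^3)/2$ in the limit. The remaining contribution is

$$3\int g^2\,d(\mu+\mu')=6\int g^2\,d\mu+\tfrac12(a'^3-a^3).$$

Thus $\mathcal E:=1-4N_\varepsilon(x,u)=a'^3+6\int g^2\,d\mu$.

Since $g(\phi)\ge a-2\mu(0,\phi)$ and $\mu$ is atomless, we have $6\int g_+^2\,d\mu\ge a^3$ and

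$$\mu\{g<\beta\}\le(r+\beta)/2\qquad\text{for every }\beta\ge0.\tag{A.1}$$

Using $a^3+a'^3\ge2\varepsilon^3$, we obtain

$$\mathcal E\ge2\varepsilon^3+6\int g_-^2\,d\mu.\tag{A.2}$$

*Step 3: the depth at a remote point.* Now let $\varepsilon<\inf_u\sup_x\tilde\tau(x,u)$. Suppose that $G_n$ is diffuse and that $y_n\in M(F_{G_n})$ satisfies $|y_n|\to\infty$ and $y_n/|y_n|\to u$. Choose $x$ with $\tilde\tau(x,u)>\varepsilon$, so that $\mathcal E<r^3$.

Along a subsequence, the law $\gamma_n$ of the direction of an outlier from $x$ converges weakly to some $\gamma$. Put $\beta=\varepsilon\{1-\gamma(\{u\})\}$. This is the amount of contamination that does not lie in direction $u$.

Apply Lemma 3(b) at $y_n$, to a narrow wedge about $-u$. Its mass is at least $q-o(1)$. For large $n$, the opposite wedge is contained in its translate with apex $x$. Its mass is therefore at most $\varepsilon\gamma(J)+o(1)$, where $J$ is its closed arc of directions.

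The bound in Lemma 3(b) decreases in $\rho'$, and increases in $\rho$ on $\frac12\le\rho\le1-\rho'$. Shrinking $J$ to $u$ gives

$$\liminf\{1-4D(y_n;F_{G_n})\}\ge2(r+\beta)^3-r^3.\tag{A.3}$$

A median has depth at least $c_2=2/9$. Hence

$$(r+\beta)^3\le\tfrac19,\qquad\text{and in particular}\qquad r+\beta\le\tfrac12.\tag{A.4}$$

*Step 4: the fixed point is deeper.* For directions $v$ and $v'$ at $x$, let $Q(v,v')$ be the $F_0$-mass of the wedge opposite to the smaller wedge between them. For antipodal directions, take the smaller of the two halfplane masses. Then $Q$ is lower semicontinuous.

A triangle with two outliers in non-antipodal directions $v$ and $v'$ covers $x$ with probability $Q(v,v')$. A triangle with one outlier in direction $v$ covers $x$ with probability $C_2(x,v)$, which is continuous in $v$. Pass to the limit, and among the terms with two or more outliers keep only those with exactly two, one of which is in direction $u$. This gives

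$$\liminf D(x;F_{G_n})\ge N_\varepsilon(x,u)+3\beta\inf_{v\ne u}\Delta(v),\tag{A.5}$$

where

$$\Delta(v)=q^2\{C_2(x,v)-C_2(x,u)\}+2q(\varepsilon-\beta)Q(u,v).$$

Choose the orientation in Step 2 so that $v$ has angle $\phi\in(0,\pi]$ and $qQ(u,v)=\mu(0,\phi)$. Now $C_2(x,v)$ is the probability that $-v$ lies in the shorter arc between the directions of two model observations. As a direction moves from $-u$ to $-v$, it enters this arc at one endpoint and leaves at the other. Counting entries and exits yields

$$q^2\{C_2(x,v)-C_2(x,u)\}=2\int_0^\phi(g-\varepsilon)\,d\mu.$$

Therefore $\Delta(v)=2\int_0^\phi(g-\beta)\,d\mu\ge-2\int(\beta-g)_+\,d\mu$.

On $\{g<0\}$ we have $4g_-\le4g_-^2/r+r$. From (A.1), (A.2), $\mathcal E<r^3$ and $2\varepsilon=1-r$, it follows that

$$4\int(\beta-g)_+\,d\mu\le2\beta(r+\beta)+\frac76r^2-\frac{(1-r)^3}{6r}\le r^2+r\beta+\frac{\beta^2}3.\tag{A.6}$$

The last inequality is equivalent to $r(r^2+6r\beta+10\beta^2)\le(1-r)^3$. By (A.4), it suffices to check it at $\beta=\frac12-r$. There the right side exceeds the left by $\beta^2+6\beta^3$.

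Combining (A.5) and (A.6),

$$\limsup\{1-4D(x;F_{G_n})\}\le\mathcal E+6r^2\beta+6r\beta^2+2\beta^3<2(r+\beta)^3-r^3.$$

By (A.3), $x$ is eventually deeper than $y_n$, a contradiction. This proves the formula for $\varepsilon_2^*$.

*Step 5: the range.* The derivation of (A.4) is valid for any choice of $x$. Breakdown therefore forces $r^3\le1/9$, which is the lower bound in (2.5). Lemma 4 and the formula for $\varepsilon_2^*$ show that it is sharp.

At $\varepsilon=\tilde\tau(x,u)$, (A.2) gives $r^3\ge2\varepsilon^3$, which is the upper bound. For its sharpness, let $F_0$ be spherical with $\log|X|$ uniform on $[0,L]$. Take $x=e^{\lambda L}u$ and let $L\to\infty$.

Model mass $\varepsilon$ is then *inner*, with $|X|/|x|\to0$. Model mass $r$ is *outer*, with a direction from $x$ that is asymptotically uniform. Triangles with at least two outer vertices cover $x$ with limiting probability $\frac14$. Triangles with one outlier and at least one inner vertex do so with limiting probability $\frac12$. Hence

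$$\liminf N_\varepsilon(x,u)\ge\tfrac14(r^3+6r^2\varepsilon)+\tfrac12(6r\varepsilon^2+3\varepsilon^3)=\tfrac14(1-2\varepsilon^3).$$

This exceeds $(1-r^3)/4$ whenever $\varepsilon<1/(2+2^{1/3})$. By symmetry, the convergence is the same for every $u$. □

PROOF OF THEOREM 4. Put $\ell=(p+1)\varepsilon$.

*Lower bounds.* Counting only simplices with at most one outlier, Lemma 1 gives

$$D(0;F_G)\ge2^{-p}q^p(1+p\varepsilon)\ge2^{-p}(1-\ell^2).$$

Let $G\in\mathcal G_k$ and let $|y|\to\infty$. If $y$ is interior to the simplex, some vertex $Z$ lies in $\{z:(z-y)'y>0\}$. This halfspace has mass at most $\varepsilon+o(1)$, uniformly in $G$. Given $Z$, project along $Z-y$ and apply Lemma 1 to the other vertices. The probability that $y$ is interior is thus at most $2^{1-p}\ell+o(1)$.

If $y$ is covered but not interior, it is in the relative interior of a simplex spanned by $j+1\le p$ affinely independent vertices. Each of these lies in an affine subspace of dimension at most $j$ determined by $y$ and the others. Almost surely, therefore, all of them are outliers and $j\ge k$.

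For $j+1$ given outliers, this event has probability at most $2^{-j}$. This is trivial for $j=0$. For $j\ge1$, apply an independent Gaussian linear map into $R^j$, which is almost surely injective on the simplex, and use Lemma 1. The boundary contribution is consequently at most

$$\sum_{j=k}^{p-1}\binom{p+1}{j+1}\varepsilon^{j+1}2^{-j}.$$

The first term is $2^{-p}(\varepsilon/\theta_k)^{k+1}$, and successive ratios are at most $\ell/4$. So there is no breakdown if $\ell<1$ and

$$\frac{(\varepsilon/\theta_k)^{k+1}}{1-\ell/4}+2\ell+\ell^2<1,$$

where the first term is absent for $k=p$. This condition holds in each of the following cases:

- $k=p$ and $\ell<\sqrt2-1$;
- $\varepsilon\le\frac14\min\{\theta_k,1/(p+1)\}$;
- $\varepsilon\le(1-\delta)\theta_k$, with $\delta>0$ fixed and $p\theta_k$ sufficiently small.

*Upper bounds.* Take $\varepsilon=2/(p+1)$. Let $G_n$ be the equal mixture of the translates of $F_0$ by $nu$ and by $n^3u$, and put $y_n=n^2u$. With probability $\{p/(p+1)\}^p$, exactly one vertex comes from the farther translate.

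Center at $y_n$ and divide the coordinate along $u$ by $n^2$. The direction of this vertex tends to $u$. The other vertices tend to $X_i'-u$, where the $X_i'$ are projections along $u$ of independent model observations. By Lemma 1 in dimension $p-1$,

$$\liminf D(y_n;F_{G_n})\ge2\cdot2^{-p}\Big(\frac p{p+1}\Big)^p.$$

On the other hand, Lemma 2(c) gives

$$N_\varepsilon(x,u)\le2^{-p}q^p(q+4)\le\frac5e\,2^{-p}\Big(\frac p{p+1}\Big)^p.$$

Since $5/e<2$, Lemma 2(b) yields $\varepsilon_k^*\le\varepsilon_p^*\le2/(p+1)$.

Next, let $G_n$ be uniform on a $k$-dimensional unit ball centered at $nu$. Simplices with exactly $k+1$ outliers give

$$D(nu;F_{G_n})\ge2^{-p}(\varepsilon/\theta_k)^{k+1}q^{p-k}.$$

As $N_\varepsilon\le2^{-p}$, breakdown occurs whenever $(\varepsilon/\theta_k)(1-\ell)>1$. This completes the proof of the limit statement. It also gives $\varepsilon_k^*\le2\theta_k$ when $(p+1)\theta_k<\frac14$. In the remaining case, the bound $2/(p+1)$ gives the constant 8. □

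PROOF OF THEOREM 5. At $\varepsilon=\tau(x,u)$, equation (2.3) reads

$$D_0(x)=(1+\lambda)^{p+1}-1-(p+1)\lambda C_p(x,u).$$

The right side lies between $(p+1)\varepsilon(1-2^{1-p})$ and $q^{-(p+1)}-1$. Since $1-q^{p+1}\le(p+1)\varepsilon$, we obtain

$$\frac{D_0(x)}{1+D_0(x)}\le(p+1)\tau(x,u)\le\frac{D_0(x)}{1-2^{1-p}}.\tag{A.7}$$

Theorem 2 gives the first pair of bounds.

For every $G$, we have $D(y;F_G)\le1-q^{p+1}+D_0(y)$, while a median has depth at least $c_p$. Hence $\varepsilon^*\ge\psi(c_p)$.

Finally, $1-q^{p+1}=N_\varepsilon(x,u)$ at $\varepsilon=\tau(x,u)$. Lemma 2(c) therefore gives $\varepsilon^*\le\psi(2^{-p})$, and Lemma 4 gives a model with $\varepsilon^*\le\psi(b_p+\delta)$. □

PROOF OF THEOREM 6. Condition on the number $n$ of model observations among the $m$, with the outliers at infinity in direction $u$. By Lemmas 1 and 2(c), every $x$ is missed with probability at least $P\{\operatorname{Bin}(n,\frac12)\le p-2\}$. The origin is covered with probability $w(n+1,p)$ if $n<m$, and $w(m,p)$ if $n=m$. It is therefore missed with probability at most $P\{\operatorname{Bin}(n,\frac12)\le p\}$.

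Let $B\sim\operatorname{Bin}(m,q/2)$. Averaging over $n$ and applying Theorem 2,

$$P(B\le p)<q^m\ \Longrightarrow\ \varepsilon^*\ge\varepsilon,\qquad P(B\le p-2)>q^m\ \Longrightarrow\ \varepsilon^*\le\varepsilon.\tag{A.8}$$

For (a), take $\varepsilon=e^{-mc}$ with $c>0$. Then $1-q^m=e^{-mc+o(m)}$. By Stirling's formula, both $P(B>p)$ and $P(B>p-2)$ equal $e^{-mI(t)+o(m)}$. Apply (A.8) with $c$ on either side of $I(t)$.

For (b), take $\varepsilon=c/m$. Then $q^m\to e^{-c}$, and both probabilities in (A.8) tend to $\Phi(-z)$ by the central limit theorem.

For (c), fix $\varepsilon<1-2t$. By Stirling's formula, both probabilities in (A.8) equal $e^{-mK+o(m)}$, where

$$K=I(t)-t\log(1-\varepsilon)-(1-t)\log(1+\varepsilon).$$

The outcome is decided by the sign of

$$K+\log q=I(t)-2(1-t)\operatorname{artanh}\varepsilon.$$

This expression is strictly decreasing in $\varepsilon$, positive at $0$ and negative near $1-2t$. Its zero is the stated limit. □

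## REFERENCES

BOROS, E. and FÜREDI, Z. (1984). The number of triangles covering the center of an $n$-set. *Geom. Dedicata* **17** 69–77.

BUKH, B., MATOUŠEK, J. and NIVASCH, G. (2010). Stabbing simplices by points and flats. *Discrete Comput. Geom.* **43** 321–338.

CASCOS, I. (2007). Depth functions based on a number of observations of a random vector. Working paper, Univ. Carlos III de Madrid.

CHEN, Z. (1995). Bounds for the breakdown point of the simplicial median. *J. Multivariate Anal.* **55** 1–13.

CHEN, Z. and TYLER, D. E. (2002). The influence function and maximum bias of Tukey's median. *Ann. Statist.* **30** 1737–1759.

DONOHO, D. L. and GASKO, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. *Ann. Statist.* **20** 1803–1827.

GROMOV, M. (2010). Singularities, expanders and topology of maps. Part 2. *Geom. Funct. Anal.* **20** 416–526.

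HE, X. and WANG, G. (1997). Convergence of depth contours for multivariate datasets. *Ann. Statist.* **25** 495–504.

LIU, R. Y. (1990). On a notion of data depth based on random simplices. *Ann. Statist.* **18** 405–414.

MENDROŠ, E. and NAGY, S. (2025). Explicit bivariate simplicial depth. *J. Multivariate Anal.* **205**.

NAGY, S. (2023). Simplicial depth and its median: selected properties and limitations. *Stat. Anal. Data Min.* **16** 374–390.

NORIN (2026). As cited in *Asymptotically sharp bounds for the number of Tverberg partitions*, arXiv:2612.22686, Section 7.

ROUSSEEUW, P. J. and RUTS, I. (1996). Bivariate location depth. *Appl. Statist.* **45** 516–526.

WAGNER, U. and WELZL, E. (2001). A continuous analogue of the upper bound theorem. *Discrete Comput. Geom.* **26** 205–219.

WENDEL, J. G. (1962). A problem in geometric probability. *Math. Scand.* **11** 109–111.
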